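# The Limits of Approximate Soft Clustering with Unknown Softness

Claude

*Autonomous unpublished manuscript*

**Abstract**

In soft k-means, a parameter $m\in(0,1)$ controls how widely a point spreads its membership over the centers. Aggarwal and Krishnan showed that optimal hard k-means centers are $k^{m/(1-m)}$-competitive for the resulting expected squared distance, and derived streaming algorithms from this. These algorithms never read $m$, so one output serves every softness.

In this paper, we determine how good such an output can be for their potential, in Euclidean spaces of unrestricted dimension. For every fixed real $M\ge1$, the best worst-case ratio that a single set of $Mk$ centers can achieve for all $m\in(0,1)$ is $k^{1/M\pm o(1)}$. We also consider centers that must serve only hard k-means and one fixed softness $m$. The best ratio is then $\Theta(k^{m/2})$ for fixed $M<2$, and $\Theta(\log k/\log M)$ for $2+\epsilon\le M\le k$. The lower bounds hold regardless of running time and memory. The matching upper bounds are existence results.

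## 1 Introduction

A hard clustering charges each point its squared distance to the nearest center. A soft clustering spreads the point over all the centers and charges it an average. Aggarwal and Krishnan [1] study the potential

$$\Phi_m(C)=\sum_{x\in\mathcal X}\sum_{c\in C}u_c(x)\,d(x,c)^2,\qquad u_c(x)=\frac{d(x,c)^{-2/m}}{\sum_{c'\in C}d(x,c')^{-2/m}},\tag{1.1}$$

where $\mathcal X$ is the data, $C$ is the set of centers and $0<m<1$ is the *softness*. The limit $m=0$ is k-means.

Their method is to solve k-means and return the same centers. The output is therefore still a good hard clustering. It is also *oblivious*, meaning that it does not depend on $m$. This is useful in a data stream, where the softness may be chosen after the data has gone. We ask how far the guarantee can be improved while either property is kept.

A natural remedy is to allow more than $k$ centers. For k-means, $O(k)$ sampled centers already give a constant factor [2]. Several ordinary clustering objectives can also be served at once by taking the union of their solutions. For (1.1), however, extra centers can do harm. A point with one center at distance $1$ pays $1$. If we add $k$ centers at distance $k^{m/2}$, they take half of its membership and it pays $(1+k^m)/2$.

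### 1.1 Our Contributions

We allow $Mk$ centers and compare with the best $k$ centers for each softness separately.

Our main result is that, for every fixed real $M\ge 1$, the optimal oblivious ratio over $0<m<1$ is

$$k^{1/M\pm o(1)}$$

(Theorems 4.1 and 5.1). With exactly $k$ centers, no oblivious rule improves on the worst-case exponent of hard k-means. With $1.5k$ centers the answer is $k^{2/3\pm o(1)}$, and with $2k$ centers it is $k^{1/2\pm o(1)}$. The sharp lower bound uses values of $m$ near $1$, but the ratio remains polynomial in $k$ on every fixed interval of positive length (Theorem 4.2). Even the $O(k\log k)$ centers used by k-means# [3] leave a ratio of $2^{\Omega(\sqrt{\log k})}$ (Theorem 6.3).

Our second result concerns a fixed, known $m$, when the centers must also be good for hard k-means. Here there is a threshold at $2k$ centers.

- For fixed $M<2$, a hard ratio of $\alpha$ forces a soft ratio of $\Omega(k^m/\alpha)$. This is tight for $1\le\alpha\le k^m$ (Theorem 6.1).
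- For $2+\epsilon\le M\le k$, a hard ratio of $1$ is compatible with a soft ratio of $O(\log k/\log M)$. This is tight even if the hard ratio is relaxed to $k^{m-\delta}$ for a fixed $\delta>0$ (Theorem 6.2).

The dimension of our examples grows with $k$. We prove no lower bound for algorithms that both read $m$ and disregard the hard objective.

## 2 Previous Work

The closest work is [1]. It proves the ratio $k^{m/(1-m)}$ for optimal k-means centers, and loses a further $O(\log k)$ by using k-means++ [5] or its streaming version [3]. It gives no lower bounds, and we know of no published lower bounds for oblivious approximation of (1.1).

Blömer, Brauer and Bujna give approximation schemes for fixed $k$ [7] and coresets [8] for fuzzy k-means. That objective has memberships of the same form as (1.1), but raises them to a power. Its value never increases when a center is added, and our results are not about it.

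Simultaneous approximation has been studied for norms of the vector of connection costs. Goel and Meyerson [11] serve all monotone symmetric norms by opening a logarithmic factor more centers. Alamdari and Shmoys [4] study the conflict between k-center and k-median. Chakrabarty and Swamy [9] approximate the best simultaneous ratio of a given instance, and Bachem, Lucic and Lattanzi [6] build one coreset for a range of exponents. In all of these problems, too, adding a center cannot increase the cost.

We borrow several tools. Lemma 3.1(b) is a standard soft-minimum estimate, akin to the analysis of the power mechanism of Epasto *et al.* [10]. Grouping a monotone family of objectives by optimal value appears in the portfolios of Gupta, Moondra and Singh [12]. We choose the locations of centers by the filtering of Lin and Vitter [13]. To choose their multiplicities, we apply the iteration of Rubio de Francia [15] to a maximal function with an enlarged ball in the denominator, as used by Nazarov, Treil and Volberg [14]. We prove everything that we need from these sources.

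## 3 Problem Definition and Known Results

### 3.1 Soft k-means

A data set is a finite subset $\mathcal X$ of a Euclidean space with positive weights $w(x)$. Weights can be replaced by repeated points: scale the smallest to $1$ and round up, which changes every ratio by at most a factor of $2$. A *center set* is a nonempty finite multiset, and its size counts repetitions. Logarithms are to base $2$.

For $0<m<1$ we always write $q=2/m$ and $s=q-2>0$. Let

$$\phi_m(x,C)=\frac{\sum_{c\in C}d(x,c)^{-s}}{\sum_{c\in C}d(x,c)^{-q}},\qquad \phi_0(x,C)=d(x,C)^2,$$

with $\phi_m(x,C)=0$ if $x\in C$. Put $\Phi_m(C)=\sum_x w(x)\phi_m(x,C)$ and $\mathrm{OPT}_m=\inf_{|C|\le k}\Phi_m(C)$. Requiring exactly $k$ centers gives the same infimum, since surplus centers can be sent to infinity.

### 3.2 Oblivious center sets

A center set $C$ is *$\alpha$-competitive at $m$* if $\Phi_m(C)\le\alpha\,\mathrm{OPT}_m$. For $I\subseteq[0,1)$, let $R_I(k,M)$ be the infimum of all $\alpha$ such that every data set has a center set of size at most $Mk$ that is $\alpha$-competitive at every $m\in I$. We write $R(k,M)$ for $R_{[0,1)}(k,M)$.

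### 3.3 Basic estimates

**Lemma 3.1.** *The following hold for every point $x$ and center set $C$. In (c) and (d), assume that $m>0$ and $x\notin C$.*

*(a) $\phi_m(x,C)$ is nondecreasing in $m$.*

*(b) $\phi_0(x,C)\le\phi_m(x,C)\le|C|^m\phi_0(x,C)$.*

*(c) Split $C$ into near and far centers, with every far center at distance at least $r$ from $x$. Let $S_{\rm near}$ and $S_{\rm far}$ be the sums of $d(x,c)^{-q}$ over the two parts. Then $\phi_m(x,C)\ge\frac{r^2}{2}\min\{1,S_{\rm far}/S_{\rm near}\}$.*

*(d) If $\nu\ge1$ centers lie at distance exactly $\rho$ from $x$, then $\phi_m(x,C)\le\rho^2+\frac{\rho^q}{\nu}\sum d(x,c)^{-s}$, where the sum is over the other centers.*

*Proof.* Assume $x\notin C$, and put $a_c=d(x,c)^2$ and $p=1/m$. The lower bound in (b) is clear. Jensen's inequality gives

$$\sum_c u_ca_c\le\Big(\sum_c u_ca_c^p\Big)^{m}=\Big(\frac{|C|}{\sum_c a_c^{-p}}\Big)^m\le|C|^m\min_c a_c.$$

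The derivative of $\sum_c u_ca_c$ in $p$ is $-\mathrm{Cov}_u(a,\ln a)\le0$, which gives (a). For (c), the far centers have total membership $S_{\rm far}/(S_{\rm far}+S_{\rm near})$. For (d), bound the denominator of $\phi_m$ below by $\nu\rho^{-q}$. □

By (b), we have $\mathrm{OPT}_0\le\mathrm{OPT}_m\le k^m\mathrm{OPT}_0$, and the factor $k^{m/(1-m)}$ of [1] may be replaced by $k^m$. Letting $m\to0$ also shows that $R_{(0,1)}(k,M)=R(k,M)$.

**Lemma 3.2.** *Let $U\subseteq[0,1)$ be nonempty, and suppose that $\mathrm{OPT}_m\le v$ for all $m\in U$. Then one center set $B$ of size at most $k$ satisfies $\Phi_m(B)\le v$ for all $m\in U$. In particular, each optimum is attained.*

*Proof.* Choose $m_n\in U$ such that each $m\in U$ is at most $m_n$ for all large $n$. Choose $B^n$ of size at most $k$ with $\Phi_{m_n}(B^n)\le v+1/n$. Along a subsequence, the size is constant and each center converges or tends to infinity. Some center converges, because $\Phi_0(B^n)\le v+1$.

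Let $B$ be the multiset of finite limits. The escaping centers contribute vanishing terms to both sums in $\phi_m$. For $m\in U$, Lemma 3.1(a) therefore gives $\Phi_m(B)\le\liminf_n\Phi_m(B^n)\le v$. □

## 4 A lower bound for oblivious soft k-means

In this section we build data with several types of clusters, each of which becomes expensive at its own softness. A solution that knows $m$ covers the types that matter at $m$. An oblivious solution cannot cover all of them.

**Theorem 4.1.** *Let $M\ge1$, let $J\ge M+1$ be an integer, and let $k\ge27J^6$. For $I=\{1/(1+J^{-j}):1\le j\le J\}$,*

$$R_I(k,M)=\Omega\big(J^{-11}k^{1/M-3/J}\big),$$

*with an absolute implied constant. In particular, $R(k,M)=\Omega(k^{1/M}/\log^{11}k)$ for $1\le M\le\log k-1$.*

We first give the construction with free parameters, since it will be used three times. For $t\ge0$, define $A(t,0)=1$ and

$$A(t,m)=\max\big\{1,\ \min\{k^t,\ k^{1-t(1/m-1)}\}\big\}.$$

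This will be the factor by which softness inflates the cost of a cluster of squared radius about $k^{-t}$. Directly from the definition,

$$A(t,m)\le k^{\min\{t,m\}},\qquad A(m,m)=k^m.\tag{4.1}$$

Put $\kappa_0=1/4$, and $\kappa_m=60^{-2/m}$ for $m>0$.

**Lemma 4.1.** *Let $J>a\ge1$ be integers, $0<\epsilon<1$, $\ell=\lceil3J/\epsilon\rceil$ and $k\ge\ell^3$. Given $y_j>0$ and $t_j\ge0$ for $1\le j\le J$, put $F_j(m)=y_jA(t_j,m)$. There is a data set with the following properties.*

*(i) For every $m\in[0,1)$ and every set $E$ of $a$ indices, $\mathrm{OPT}_m\le400\sum_{j\notin E}F_j(m)$.*

*(ii) For every center set $C$ with $|C|\le(1-\epsilon)Jk/a$, there is an index $i$ such that $\Phi_m(C)\ge\kappa_m\ell^{-5}F_i(m)$ for all $m\in[0,1)$.*

*Proof.* Let $G=\lfloor k/(a\ell+J)\rfloor$. Since $a\ell+J\le J\ell\le\ell^2/3$, we have $G\ge k/\ell^2\ge\ell\ge6$. Also,

$$J(\ell-1)G\ge(1-\epsilon/3)^3\,\frac{Jk}{a}\ge(1-\epsilon)\frac{Jk}a.\tag{4.2}$$

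The three factors account for the rounding of $G$, for $(\ell-1)/\ell$, and for $a\ell/(a\ell+J)$.

Create $G$ clusters of each type $j$, and put $\rho_j=k^{-t_j/2}/10$. A cluster $Q$ of type $j$ has an *anchor* $f_Q$ and consists of the points

$$f_Q+\rho_je_1,\ \dots,\ f_Q+\rho_je_\ell.$$

The vectors $f_Q$ and $e_1,\dots,e_\ell$ together are orthonormal. Each point of type $j$ has weight $y_j/(G\ell\rho_j^2)$.

(i) Put a center on every point whose type is in $E$, and one on the anchor of every other cluster. This uses at most $(a\ell+J)G\le k$ centers, and the types in $E$ cost nothing.

A point of type $j\notin E$ has one center at distance $\rho_j$, and all the others at distances in $[1,2]$. Its cost is $\rho_j^2$ if $m=0$. If $m>0$, its cost is at most $4$, and by Lemma 3.1(d) it is also at most $\rho_j^2+k\rho_j^q$. So its cost is at most

$$\rho_j^2\min\{400k^{t_j},\ 1+k^{1-t_j(1/m-1)}\}\le400\rho_j^2A(t_j,m).$$

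Summing over the points gives (i).

(ii) The *ball* of a cluster is the ball of radius $1/2$ about its anchor. These balls are disjoint. By (4.2), the balls of some type $i$ contain at most $(\ell-1)G$ centers in total. Write $\rho=\rho_i$ and $t=t_i$.

If at least $G/2$ of these balls are empty, then half of the points of type $i$ are at distance at least $0.4$ from $C$. In that case $\Phi_m(C)\ge\Phi_0(C)\ge8y_ik^t\ge F_i(m)$, and we are done.

Suppose then that more than $G/2$ of them are occupied. At least $G/\ell$ balls of type $i$ contain fewer than $\ell$ centers. The points of a cluster are $\sqrt2\rho$ apart, so each of these clusters has a point $x$ with $d(x,C)\ge\rho/2$. Thus $\phi_m(x,C)\ge\rho^2/4$ for every $m$.

For $m>0$, call a center near if it lies in the ball of the cluster of $x$, and far otherwise. Then $S_{\rm near}\le\ell(2/\rho)^q$. All far centers are at distance at least $0.4$ from $x$. At least $G/2-1\ge G/4$ of them are within distance $3$, so $S_{\rm far}\ge3^{-q}G/4$. Lemma 3.1(c) gives

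$$\frac{\phi_m(x,C)}{\rho^2}\ge\frac{0.08}{\rho^2}\min\Big\{1,\frac{G\rho^q}{4\ell\,6^q}\Big\}=8\min\Big\{k^t,\ \frac{\kappa_mG}{4\ell k}\,k^{1-t(1/m-1)}\Big\}.$$

Since $G\ge k/\ell^2$, the two estimates imply $\phi_m(x,C)\ge\kappa_m\ell^{-3}\rho^2A(t,m)$ for all $m\in[0,1)$. The points $x$ that we found have total weight at least $y_i/(\ell^2\rho^2)$, which proves (ii). □

*Proof of Theorem 4.1.* Take $\epsilon=1/J$ and $a=\lfloor(J-1)/M\rfloor$. Then $\ell=3J^2$, $M\le(1-\epsilon)J/a$, and $a/J\ge1/M-2/J$. Apply Lemma 4.1 with

$$y_j=k^{j/J},\qquad t_j=J^{j-1},$$

and put $m_j=1/(1+J^{-j})\ge1/2$. Given $C$ of size at most $Mk$, let $i$ be the index from (ii). As $t_i(1/m_i-1)=1/J$, we have

$$F_i(m_i)=k^{1+(i-1)/J}.$$

Let $E$ consist of $i,i-1,\dots,i-a+1$, read modulo $J$. An index $j\notin E$ is of one of two kinds.

- If $j\le i-a$, then $F_j(m_i)\le k^{1+j/J}\le k^{1+(i-a)/J}$ by (4.1).
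- If $i<j\le i-a+J$, then $t_j(1/m_i-1)\ge1$. Hence $F_j(m_i)=k^{j/J}\le k^{1+(i-a)/J}$.

By (i) and (ii),

$$\frac{\Phi_{m_i}(C)}{\mathrm{OPT}_{m_i}}\ge\frac{60^{-4}\,k^{(a-1)/J}}{400J(3J^2)^5}=\Omega\big(J^{-11}k^{1/M-3/J}\big).$$

The last assertion follows by taking $J=\lceil\log k\rceil$. □

Knowing the softness approximately does not remove the polynomial loss.

**Theorem 4.2.** *For fixed $0\le\mu'<\mu<1$ and fixed $M\ge1$,*

$$R_{[\mu',\mu]}(k,M)=\Omega\big(k^{(\mu-\mu')/(2\lfloor M\rfloor)}\big).$$

*Proof.* Take $J=\lfloor M\rfloor+1$, $a=1$ and $\epsilon=1-M/J$. Let $m_1,\dots,m_J$ be equally spaced from $\mu'$ to $\mu$. Put $t_j=m_j$ and $y_j=k^{-m_j/2}$. By (4.1),

$$F_i(m_i)=k^{m_i/2},\qquad F_j(m_i)\le k^{m_i/2-|m_i-m_j|/2}.$$

Apply Lemma 4.1 at $m_i$ with $E=\{i\}$, where $i$ is the index from (ii). □

## 5 A matching center set

We now show that the exponent $1/M$ is attained, including when $M$ is not an integer.

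**Theorem 5.1.** *Let $k\ge2$, $M\ge1$, $0<\mu\le1$ and $I=[0,\mu]\cap[0,1)$. Every data set has a center set of size at most $Mk$ that is $k^{\mu/M}2^{O(\sqrt{\log k})}$-competitive at every $m\in I$. At those $m\in I$ with $m\ge1/2$, it is $O(k^{\mu/M}\log^4k)$-competitive. The implied constants are absolute.*

The proof has two parts. The first shows that repeating centers suitably undoes the harm caused by extra centers. The second chooses the locations.

### 5.1 Choosing multiplicities

Fix a finite nonempty set $N$ of locations and a center set $B$ of size at most $k$. For $\sigma:N\to[0,\infty)$, let $|\sigma|$ be its total mass. Write $\sigma[x,r]$ for its mass in the closed ball of radius $r$ about $x$, and $B[x,r]$ for the number of elements of $B$ in that ball. For $b\in B$, define

$$g_\sigma(b)=\max_{r\ge0}\frac{\sigma[b,r]}{B[b,2r]}.$$

Let $\pi(b)$ be a fixed nearest point of $N$ to $b$. Define $T_B\sigma:N\to[0,\infty)$ by placing mass $g_\sigma(b)$ at $\pi(b)$ for each $b\in B$. The map $T_B$ is positively homogeneous and countably subadditive.

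**Lemma 5.1.** *Let $0<\theta\le1$, and suppose that $\sigma\ge1$ and $\sigma\ge\theta T_B\sigma$ on $N$. Let $C$ contain $\lfloor\sigma(z)\rfloor$ copies of each $z\in N$. For every $x$ with $d(x,N)\le2d(x,B)$ and every $m\in(0,1)$,*

$$\phi_m(x,C)\le400^{1/m}\,\theta^{-1}\phi_m(x,B).$$

*Proof.* We may assume that $x\notin N$, and hence $x\notin B$. Put

$$d_b=d(x,b),\qquad S=\sum_b d_b^{-q},\qquad \Lambda=\phi_m(x,B),\qquad r_0=\sqrt{2\Lambda},\qquad \gamma=\max_{r\ge r_0}\frac{\sigma[x,r]}{B[x,5r]}.$$

Since $r_0\ge d(x,B)$, the number $\gamma$ is positive and finite.

By Markov's inequality, the centers $b$ with $d_b\le r_0$ contribute at least $S/2$ to $S$. For such a center and any $r\ge r_0$, we have $\sigma[b,2r]\ge\sigma[x,r]$ and $B[b,4r]\le B[x,5r]$. Thus $g_\sigma(b)\ge\gamma$.

Every $b\in B$ satisfies $d(x,\pi(b))\le d_b+d(b,N)\le2d_b+d(x,N)\le4d_b$. Using $\lfloor\sigma\rfloor\ge\sigma/2$, we obtain

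$$\sum_{c\in C}d(x,c)^{-q}\ge\frac\theta2\sum_{b}g_\sigma(b)(4d_b)^{-q}\ge\frac{\theta\gamma S}{4^{q+1}}.\tag{5.1}$$

For the distant centers, the identity $\rho^{-s}=\int_\rho^\infty sr^{-s-1}dr$ gives

$$\begin{aligned}\sum_{c\in C:\,d(x,c)>r_0}d(x,c)^{-s}&\le\int_{r_0}^\infty sr^{-s-1}\sigma[x,r]\,dr\\&\le\gamma\int_0^\infty sr^{-s-1}B[x,5r]\,dr=\gamma5^s\sum_b d_b^{-s}=\gamma5^s\Lambda S.\end{aligned}\tag{5.2}$$

The centers within distance $r_0$ contribute at most $r_0^2$ to $\phi_m(x,C)$. Dividing (5.2) by (5.1), we conclude that

$$\phi_m(x,C)\le2\Lambda+\tfrac4{25}\,20^q\Lambda/\theta\le20^q\Lambda/\theta.\qquad\square$$

The next lemma lets us meet the hypothesis with little total mass. Part (b) is needed only in Section 6.

**Lemma 5.2.** *(a) The $i$-th largest value of $g_\sigma$ on $B$ is at most $|\sigma|/i$. Hence $|T_B\sigma|\le H_k|\sigma|$, where $H_k=\sum_{i\le k}1/i$.*

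*(b) Let $0<\eta\le1$. Suppose that $\sigma$ is obtained by placing a mass at each element of $B$, and that the $i$-th largest of these masses is at most $v\,i^{\eta-1}$ for every $i$. Then the $i$-th largest value of $g_\sigma$ is at most $v\,i^{\eta-1}/\eta$.*

*Proof.* Take $i$ elements $b$ with $g_\sigma(b)\ge t$, and radii $r_b$ attaining their maxima. Scan the balls of radius $r_b$ about $b$ from largest to smallest, keeping each ball that is disjoint from those already kept. Each of the $i$ elements lies within distance $2r_b$ of some kept $b$. Therefore

$$u:=\sum_{b\text{ kept}}B[b,2r_b]\ge i,$$

and the union of the kept balls has mass at least $tu$. This proves (a).

The same union contains at most $u$ elements of $B$. In case (b), its mass is thus at most $v\sum_{j\le u}j^{\eta-1}\le vu^\eta/\eta$. So $t\le vu^{\eta-1}/\eta\le vi^{\eta-1}/\eta$. □

### 5.2 Choosing locations

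*Proof of Theorem 5.1.* If $\mathrm{OPT}_0=0$, a hard optimum costs nothing at every $m$. Otherwise, scale so that $\mathrm{OPT}_0=1$. Put

$$J=\lceil\log k\rceil,\qquad a=\lceil(J+1)/M\rceil,\qquad\lambda=k^{\mu/J}.$$

If $a>J$, then $1/M>1-1/(J+1)$, and a hard optimum has ratio at most $k^\mu\le2k^{\mu/M}$. So assume $a\le J$, and note that $\lambda^a\le4k^{\mu/M}$.

*A family of solutions.* For $0\le j<J$, Lemma 3.2 provides $B_j$ of size at most $k$ such that $\Phi_m(B_j)\le\lambda^j$ whenever $\mathrm{OPT}_m\le\lambda^j$. This includes $m=0$. We claim that at each $m\in I$, at least $a$ of these $J$ sets are $\lambda^a$-competitive.

Choose $1\le j\le J$ with $\lambda^{j-1}\le\mathrm{OPT}_m\le\lambda^j$, and consider $l=j,\dots,j+a-1$. If $l<J$, then $\Phi_m(B_l)\le\lambda^l$. If $l\ge J$, Lemma 3.1(b) gives

$$\Phi_m(B_{l-J})\le k^\mu\,\Phi_0(B_{l-J})\le\lambda^l.$$

In both cases $\lambda^l\le\lambda^a\mathrm{OPT}_m$. The $a$ indices are distinct modulo $J$, so the claim holds.

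*Filtering.* Let $V$ be the disjoint union of the $B_j$. For $x\in\mathcal X$, let $V(x)$ consist of $a$ elements of $V$ nearest to $x$, and let $r(x)$ be the largest of their distances from $x$. Scan the data in nondecreasing order of $r(x)$. Add $x$ to $N$ if $V(x)$ is disjoint from the sets $V(x')$ of the points already added.

Then $|N|\le Jk/a$, and $d(x,N)\le2r(x)$ for all $x\in\mathcal X$. Among any $a$ of the sets $B_j$, one has $d(x,B_j)\ge r(x)$, because their centers nearest to $x$ are $a$ different elements of $V$. For that set,

$$d(x,N)\le2d(x,B_j).\tag{5.3}$$

*Multiplicities.* Let $T=\sum_jT_{B_j}$ and $\theta=1/((J+1)JH_k)$. Define

$$\sigma=\sum_{n\ge0}\theta^nT^n\mathbf 1,\tag{5.4}$$

where $\mathbf 1$ has unit mass at each point of $N$. Lemma 5.2(a) gives

$$|\sigma|\le(1+1/J)|N|\le(J+1)k/a\le Mk.$$

Clearly $\sigma\ge1$. Subadditivity gives $\theta T_{B_j}\sigma\le\theta T\sigma\le\sigma$ for every $j$. Let $C$ be the center set that Lemma 5.1 builds from $\sigma$.

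*Cost.* Whenever (5.3) holds, Lemmas 5.1 and 3.1(b) give $\phi_m(x,C)\le\Gamma_m\phi_m(x,B_j)$, where $\Gamma_0=4$ and

$$\Gamma_m=\min\big\{400^{1/m}/\theta,\ \ 4((J+1)k)^m\big\}.$$

Use the first term for $m\ge1/\sqrt{\log k}$ and the second otherwise. This shows that $\Gamma_m\le2^{O(\sqrt{\log k})}$ for all $m$, and that $\Gamma_m=O(\log^3k)$ for $m\ge1/2$.

Finally, fix $m\in I$ and the $a$ sets from the claim. Every data point satisfies (5.3) for one of them. Summing over the data gives $\Phi_m(C)\le\Gamma_m\,a\,\lambda^a\,\mathrm{OPT}_m$, as required. □

## 6 k-means with extra centers as an approximation for soft k-means

In this section the centers need only be good at $0$ and at one value $m$. We treat budgets below and above $2k$ in turn.

### 6.1 Fewer than 2k centers

**Theorem 6.1.** *Fix $0<m<1$ and $1\le M<2$. Let $k$ be sufficiently large and $1\le\alpha\le k^m$.*

*(a) Every data set has a center set of size at most $k$ that is $\alpha$-competitive at $0$ and $k^m/\alpha$-competitive at $m$.*

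*(b) On some data set, every center set of size at most $Mk$ that is $\alpha$-competitive at $0$ has ratio $\Omega(k^m/\alpha)$ at $m$.*

*Hence $R_{\{0,m\}}(k,M)=\Theta(k^{m/2})$.*

*Proof.* (a) If $\mathrm{OPT}_m\le\alpha\,\mathrm{OPT}_0$, take a soft optimum. Otherwise take a hard optimum. In both cases Lemma 3.1(b) gives the claim.

(b) Apply Lemma 4.1 with $J=2$, $a=1$, $\epsilon=1-M/2$, and

$$(t_1,y_1)=(m,1),\qquad(t_2,y_2)=(0,\,1601\ell^5\alpha).$$

Part (i) gives $\mathrm{OPT}_0\le400$ and $\mathrm{OPT}_m\le400y_2$. If the index in (ii) were $2$, we would have $\Phi_0(C)\ge y_2/(4\ell^5)>400\alpha$, which is impossible. So it is $1$, and $\Phi_m(C)\ge\kappa_m\ell^{-5}k^m$. □

### 6.2 More than 2k centers

There is now room for both a hard and a soft optimum. The remaining loss comes from the membership that one of them draws away from the other.

**Theorem 6.2.** *Fix $0<\delta<m<1$ and $\epsilon>0$. Let $k$ be sufficiently large and $2+\epsilon\le M\le k$.*

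*(a) Every data set has a center set of size at most $Mk$ that is $1$-competitive at $0$ and $O(\log k/\log M)$-competitive at $m$.*

*(b) On some data set, every center set of size at most $Mk$ that is $k^{m-\delta}$-competitive at $0$ has ratio $\Omega(\log k/\log M)$ at $m$.*

*Hence $R_{\{0,m\}}(k,M)=\Theta(\log k/\log M)$.*

The lower bound uses a second construction. The hard objective forces many centers near the origin. Clusters at each larger scale must then offset all the centers at smaller scales.

**Lemma 6.1.** *Let $0<m<1$, $M\ge1$, $W>0$ and $D\ge\max\{q,4\}$. Let $L,h\ge1$ be integers with $h2^{L+1}\le k/2$, and put $\xi=(4M)^{2/L}-1$. There is a data set with the following properties.*

*(i) $\mathrm{OPT}_0\le1$ and $\mathrm{OPT}_m\le2W+1+3hD^{-s}$. If $L=1$, then also $\mathrm{OPT}_m\le2W+2+h(\sqrt2D)^{-s}$.*

*(ii) Every center set $C$ of size at most $Mk$ satisfies*

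$$\Phi_0(C)\ge W/8\qquad\text{or}\qquad\Phi_m(C)\ge2^{-14}D^2\min\{1,\ hD^{-q}/\xi\}.$$

*Proof.* Put $\beta=\max\{q,4^{1/s}\}$, $\rho_j=k^{1/s}\beta^j$ and $n=\lceil2qMk\rceil$. All the unit vectors below are mutually orthogonal.

The *core* consists of $\lceil k/2\rceil$ unit vectors, with equal weights summing to $W$. For $1\le j\le L$, level $j$ has $h$ clusters. Each has an anchor $z=D\rho_jf$, with its own unit vector $f$, and consists of the points $z+\rho_je_1,\dots,z+\rho_je_n$. Each of these points has weight $1/(nhL\rho_j^2)$.

(i) Centers on the core points and on the anchors number at most $k$ and have hard cost at most $1$.

For the soft cost, put one center at the origin and $2^j$ centers on each anchor of level $j$. This uses at most $k$ centers. By Lemma 3.1(d), a core point pays at most $1+\sum_jh2^j(D\rho_j)^{-s}\le2$.

A point of level $j$ has $2^j$ centers at distance $\rho_j$. The other centers are:

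- the $1+h(2^j-2)$ centers at the origin and on lower levels, at distance at least $D\rho_j$;
- at most $h2^j$ centers on level $j$, at distance at least $\sqrt2D\rho_j$;
- $h2^{j+t}$ centers on each higher level $j+t$, at distance at least $\beta^tD\rho_j$.

Since $\beta^s\ge4$, Lemma 3.1(d) bounds its cost by $\rho_j^2(1+3hD^{-s})$. If $L=1$, the same list gives the bound $\rho_1^2(2+h(\sqrt2D)^{-s})$. Summing proves (i).

(ii) Surround each core point or anchor $z$ by the ball of radius $\|z\|/2$. These balls are disjoint. If fewer than $k/4$ core balls contain a center, then half of the core is at distance at least $1/2$ from $C$, and $\Phi_0(C)\ge W/8$. Assume otherwise.

Let $P_j$ count the centers in the balls of the core and of levels $1,\dots,j$. Then $k/4\le P_0\le\dots\le P_L\le Mk$. So at least half of the levels satisfy $P_j\le(1+\xi)P_{j-1}$. On such a level, at least half of the clusters have at most $2\xi P_{j-1}/h$ centers in their ball. Fix one of these clusters, with anchor $z$ and radius $\rho=\rho_j$.

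A center $z+v$ with $v\ne0$ has squared distance at least $\rho^2(1-\langle v,e_t\rangle^2/\|v\|^2)$ from $z+\rho e_t$. This is below $\rho^2(1-1/q)$ for fewer than $q$ indices $t$. A center at $z$ is at distance $\rho$ from every point of the cluster. Hence at least $n-qMk\ge n/2$ points $x$ of the cluster satisfy $d(x,C)^2\ge\rho^2(1-1/q)$.

For such an $x$, call a center near if it lies in the ball of $z$, and far otherwise. As $(1-1/q)^{-q/2}\le2$,

$$S_{\rm near}\le4\xi P_{j-1}\rho^{-q}/h.$$

Every far center is at distance at least $D\rho/2-\rho\ge D\rho/4$ from $x$. The centers counted by $P_{j-1}$ are far and have norm at most $1.5D\rho/\beta$. They therefore lie within distance $D\rho(1+2.5/q)$ of $x$. Since $e^{2.5}<13$,

$$S_{\rm far}\ge P_{j-1}(D\rho)^{-q}/13.$$

Lemma 3.1(c) now gives

$$\phi_m(x,C)\ge\frac{D^2\rho^2}{32}\min\Big\{1,\frac{hD^{-q}}{52\,\xi}\Big\}.$$

There are at least $nhL/8$ such points, and $8\cdot32\cdot52<2^{14}$. This proves (ii). □

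*Proof of Theorem 6.2.* (a) Let $B$ be a soft optimum. Let $N$ consist of the locations of $B$ and of a hard optimum, so that $|N|\le2k$ and $\pi(b)=b$. Put

$$\eta=\frac{\log(M/2)}{\log k},\qquad\tau=\frac12\Big(1-\frac2M\Big),\qquad\theta=\eta\tau,$$

and define $\sigma$ by (5.4) with $T=T_B$.

By Lemma 5.2(a), the $i$-th largest of the masses making up $T\mathbf 1$ is at most $2k/i\le2k\,i^{\eta-1}$. By part (b) and induction, the corresponding bound for $T^n\mathbf 1$ is $2k\,\eta^{1-n}i^{\eta-1}$. Summing over $i\le k$ gives $|T^n\mathbf 1|\le2k\cdot k^\eta\eta^{-n}=Mk\,\eta^{-n}$ for $n\ge1$. Therefore

$$|\sigma|\le2k+Mk\,\frac{\tau}{1-\tau}\le2k+2\tau Mk=Mk.$$

As before, $\sigma\ge1$ and $\sigma\ge\theta T_B\sigma$. The center set of Lemma 5.1 contains a hard optimum. Its ratio at $m$ is at most $400^{1/m}/\theta=O(\log k/\log M)$.

(b) Apply Lemma 6.1 with

$$L=\big\lfloor\tfrac\delta2\log k\big\rfloor,\qquad h=\lfloor k^{1-\delta/2}/4\rfloor,\qquad D=(hL)^{1/q},\qquad W=D^2/L.$$

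For large $k$ its hypotheses hold, and $W/8>k^{m-\delta}$. So the second alternative of (ii) applies, and $\Phi_m(C)\ge2^{-14}D^2\min\{1,1/(L\xi)\}$.

On the other hand, $hD^{-s}=D^2/L$, so $\mathrm{OPT}_m\le6D^2/L$. Since $M\le k$, the quantity $\log(4M)/L$ is bounded, and thus $L\xi=O(\log M)$. The ratio is $\Omega(L/\log M)$. □

If $m$ is allowed to shrink with $k$, the same construction shows that the factor $2^{O(\sqrt{\log k})}$ in Theorem 5.1 cannot be dropped.

**Theorem 6.3.** *For $1\le M\le2^{\sqrt{\log k}}$, we have $R(k,M)=\Omega\big(2^{\sqrt{\log k}/10}\big)$. Consequently, uniformly in this range and for large $k$,*

$$\log R(k,M)=\Theta\Big(\frac{\log k}{M}+\sqrt{\log k}\Big).$$

*Proof.* Put $u=\sqrt{\log k}$. It suffices to prove the first claim for $M=2^u$. Apply Lemma 6.1 with

$$m=\frac1{3u},\qquad L=1,\qquad W=D=2^{u/10},\qquad h=\lceil16M^2D^q\rceil.$$

Here $q=6u$ and $D^q=k^{0.6}$, so the hypotheses hold for large $k$. Also,

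$$h(\sqrt2D)^{-s}\le64M^2D^2\,2^{-3u}\le1$$

for large $k$, which gives $\mathrm{OPT}_m\le2D+3$.

Since $hD^{-q}\ge\xi$, every $C$ of size at most $Mk$ has $\Phi_0(C)\ge D/8$ or $\Phi_m(C)\ge2^{-14}D^2$. Its ratio is therefore $\Omega(D)$ at $0$ or at $m$. The second claim follows from this and Theorems 4.1 and 5.1. □

## 7 Consequences for Streaming Soft k-means

Our lower bounds say that no good output exists, so they apply in every model of computation. They also survive randomization.

**Corollary 1.** *Fix $M\ge1$. Consider a randomized algorithm that reports at most $Mk$ centers, with no limit on time or memory. It may work in the cash register model, or in the moving window model with a window length of our choice. The following hold for large $k$ and unrestricted dimension.*

*(a) Fix $\delta>0$. If the algorithm does not read $m$, then its expected ratio is $\Omega(k^{1/M-\delta})$ on some stream of length polynomial in $k$, at some $m$ in a finite set that depends only on $M$ and $\delta$.*

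*(b) Fix $0<m<1$ and suppose that $M<2$. If the algorithm has expected ratio $O(\log k)$ for k-means, then its worst-case expected ratio at $m$ is $\Omega(k^m/\log k)$, even if it reads $m$.*

*Proof.* Replace weights by repetitions, and present the data as the whole stream or as one window.

For (a), use Theorem 4.1 with a constant $J\ge\max\{M+1,3/\delta\}$. The ratios between the weights are polynomial in $k$. Some fixed $i$ is the index of Lemma 4.1(ii) with probability at least $1/J$, and we take $m=m_i$.

For (b), Markov's inequality shows that the output is $O(\log k)$-competitive at $0$ with probability at least $1/2$. Apply Theorem 6.1(b) to this event. □

By Lemma 3.1(b), the cash register algorithm of [1] is $O(k^m\log k)$-competitive. Part (b) shows that this is within a factor $O(\log^2k)$ of the best ratio possible for $k$ centers that keep its k-means guarantee.

Three questions remain open. Our upper bounds start from optimal solutions for individual values of $m$, and we do not claim that they can be met in polynomial time or small memory. For $I=[0,\mu]$ with $\mu<1$ and fixed $M$, we locate the exponent only between $\mu/(2\lfloor M\rfloor)$ and $\mu/M$. Finally, Section 6 does not settle the case of exactly $2k$ centers.
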